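\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The least popular of many candidates]{Can ranked-choice voting elect the least popular of many candidates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study instant runoff voting (IRV) when $m$ candidates are drawn independently from a fixed continuum of voters in Euclidean space. On the line we prove a sharp inequality comparing the number of voters near the winner with the number farther away. We deduce that if the voter density is bounded near the ends of the spectrum, then, except with probability exponentially small in $m$, the winner has a fixed share of the voters on each side and is neither the Borda loser nor the candidate of minimal social utility. No symmetry or unimodality is needed. Boundedness cannot be dropped: for a certain density on $[0,1]$ that is $O(\log^2(1/x))$ near $0$, the winner is weakest in both senses with probability above $72\%$ for all large $m$. In the plane, even a continuous density can keep the probability of a minimal-utility winner bounded away from zero. In high dimension there are electorates, supported on curves, for which with probability arbitrarily close to one the winner is at once the Borda loser, the Bucklin loser, the candidate with the most last-place votes, and the candidate of minimal social utility.
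\end{abstract}

\keywords{ranked-choice voting, instant runoff voting, weak candidate, spatial models, moderating effect}

\maketitle

\section{Introduction}

This article asks whether a crowded field keeps ranked-choice voting, meaning instant runoff voting (IRV), from electing the least popular candidate. McCune and Wilson \cite{MW} measured how often IRV elects the Borda loser, the Bucklin loser, the candidate with the most last-place votes, or the candidate of minimal social utility in three-candidate elections. They found large frequencies mainly in polarized spatial models. They expected further candidates to make such outcomes much rarer, and left this to be quantified. The expectation is natural, since even a lottery picks the worst of $m$ candidates with probability only $1/m$.

We keep their spatial framework, in which candidates are drawn from the distribution of the voters, and let $m$ grow. Our main result confirms the expectation on the line for every electorate whose density is bounded near the ends of the spectrum, however lopsided or polarized it is. Except with probability exponentially small in $m$, the winner has a fixed share of the voters on each side. This rules out all of the above kinds of weak winner other than the Bucklin loser. The proof rests on a deterministic inequality, with a best possible constant, which holds for every atomless electorate on the line and allows truncated ballots.

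Without boundedness the expectation is false. We construct one electorate on the line, whose density grows only like $\log^2(1/x)$ at an endpoint, in which the winner is both the Borda loser and the candidate of minimal social utility with probability above $72\%$ for all large $m$. The positive result is also special to the line, since a continuous density does not suffice in the plane. In high dimension, for a suitable electorate, the winner is the weakest candidate in all four senses with probability as close to one as we like.

Three lines of earlier work are relevant. The closest is that of Tomlinson, Ugander and Kleinberg \cite{TUK1}. They say that a rule has a \emph{probabilistic moderating effect} for an electorate on $[0,1]$ if, with probability tending to one as $m\to\infty$, its winner lies in a fixed closed subinterval of $(0,1)$. They prove that IRV has this effect for a class of symmetric densities, including the unimodal and the mildly polarized ones, and that plurality lacks it for the uniform density. Their method is to find a central \emph{exclusion zone} whose last surviving candidate always holds more than a third of the vote; see \cite{TUK2} for higher dimensions. They also show that strong polarization pushes the winner out of the center, so that this method no longer applies. Our Theorem \ref{thm:bounded} establishes the moderating effect for every bounded density on $[0,1]$, and Theorem \ref{thm:line} shows that it can fail for a density lying in every $L^p$ with $p<\infty$.

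The second line concerns metric distortion, the ratio of the winner's total distance from the voters to that of the best candidate. Skowron and Elkind \cite{SE} bounded the distortion of IRV by $O(\log m)$, and Anagnostides, Fotakis and Patsilinakos \cite{AFP} bounded it by $15$ on the line. The latter bound already keeps the winner out of the far tails of, say, a normal electorate. It does not exclude the extremes of a bounded spectrum, where the worst candidate may be within a small factor of the best. Our Lemma \ref{lem:short} uses the idea, found in both papers, of following the votes of a small region through the count.

The third line concerns candidates who are drawn from the voters. Cheng, Dughmi and Kempe \cite{CDK} showed that this assumption removes the unbounded distortion of the Borda count and of other positional rules. Our examples show that it does not always keep IRV away from the very worst candidate.

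Section \ref{sec:prelim} gives definitions and an example. Section \ref{sec:line} proves the positive results on the line, and Section \ref{sec:ladder} presents the electorates in which the weakest candidate wins. Section \ref{sec:discussion} treats sampled voters and compares IRV with other methods, and Section \ref{sec:conclusion} concludes. The constructions in higher dimensions are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

An \emph{electorate} is an atomless probability measure $\mu$ on $\R^d$. When $d=1$ we write $F$ for its distribution function. Candidates occupy finitely many distinct points, and each voter ranks them by increasing Euclidean distance. In each round of IRV every voter supports her favorite surviving candidate, and a candidate with the smallest tally is eliminated. Ties may be broken in any way. We continue until one candidate remains and regard that stage as a final round.

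All probabilities refer to $m$ candidates drawn independently from $\mu$. \emph{With high probability} means with probability tending to one as $m\to\infty$. Following \cite{MW}, we use four notions of weakness.

\begin{itemize}
\item The \textbf{Borda loser} has the lowest Borda score. The score of $c$ is the sum, over the other candidates $z$, of the share of voters who prefer $c$ to $z$.
\item The \textbf{Bucklin loser} is among the top $r$ choices of the fewest voters, where $r$ is the least integer for which some candidate is among the top $r$ choices of a strict majority.
\item The \textbf{candidate with the most last-place votes} is ranked last by the largest share of voters.
\item The \textbf{candidate of minimal social utility} minimizes $\int(|v|-|v-c|)\,d\mu(v)$. The term $|v|$ serves only to make the integral converge.
\end{itemize}

The following finite election shows the mechanism that we will study.

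\begin{example}\label{ex:ladder}
Place $14$, $13$, $25$ and $48$ voters at $0$, $1$, $3$ and $7$, with a candidate at each point. The candidate at $1$ is eliminated first and the candidate at $3$ next. Both groups transfer to the candidate at $0$, who wins by $52$ votes to $48$. The total distances from the voters to the four candidates are $424$, $352$, $260$ and $276$, so the winner has minimal social utility.
\end{example}

On the line, call the leftmost and the rightmost candidates \emph{extreme}.

\begin{proposition}\label{prop:extreme}
Suppose that $d=1$ and no candidate $c$ has $F(c)=1/2$. Then every Borda loser, every candidate of minimal social utility, and every candidate with the most last-place votes is extreme.
\end{proposition}

\begin{proof}
Only extreme candidates receive last-place votes. Let $c$ be any other candidate, say with $F(c)<1/2$, and let $a$ be the leftmost candidate. Social utility has derivative $1-2F>0$ on $[a,c]$, so it is smaller at $a$ than at $c$. Against a candidate to the right of $c$, candidate $c$ receives at least as many votes as $a$ does. Moreover $c$ receives a majority against each candidate in $[a,c)$, while $a$ receives a minority against each candidate in $(a,c]$. Hence $a$ has a smaller Borda score than $c$.
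\end{proof}

\section{Analytical Results on the Line}\label{sec:line}

In this section $\mu$ may be any nonzero finite atomless measure on $\R$, and it represents the voters who cast complete ballots. Each candidate $a$ may also have $\beta_a\ge0$ \emph{bullet votes}, which never transfer. The \emph{territory} of a survivor is the open interval of points closer to it than to any other survivor. Its tally is $\beta_a$ plus the mass of its territory. Neither shrinks while $a$ survives. The \emph{mesh} $\eps$ of the election is the largest mass of an interval, bounded or not, that contains no candidate.

\subsection{Support curves}

Suppose that in some round $a$ has territory $(\ell,a+L)$, where $\ell=-\infty$ and $L=\infty$ are allowed. For any constant $h\ge\beta_a+\mu(\ell,a)$, we call
\[
H(x)=h+\mu(a,a+x),\qquad x\ge0,
\]
a \emph{support curve} of $a$ in that round, and we call $L$ its \emph{reach}. The mirror images of these functions, facing left, are also called support curves.

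We use the following notation for a given support curve. Place $a$ at $0$, facing right. Let $y_1<\dots<y_{n+1}=2L$ be its successive right-hand neighbors up to the given round, with $\infty$ standing for no neighbor. For $1\le j\le n$ put $z_j=(y_j+y_{j+1})/2$ and $\beta_j=\beta_{y_j}$. When $y_j$ is eliminated its territory is $(y_j/2,z_j)$, while the tally of $0$ is at most $H(y_j/2)$. Therefore
\begin{equation}\label{eq:double}
H(z_j)+\beta_j\le 2H(y_j/2).
\end{equation}
This is a form of the familiar fact that a tally can at most double in one round (see, for example, \cite{PS}).

For $2\le j\le n$, the candidates $y_{j-1}$ and $y_j$ are adjacent in the round in which $y_{j-1}$ is eliminated, and the territory of $y_j$ then ends at or before $z_j$. So in that earlier round they have support curves facing each other, with reach $(y_j-y_{j-1})/2$, given for $0\le t\le y_j-y_{j-1}$ by
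\begin{equation}\label{eq:sub}
\begin{aligned}
H^+(t)&=\beta_{j-1}+H(y_{j-1}+t)-H(y_{j-1}/2),\\
H^-(t)&=\beta_j+H(z_j)-H(y_j-t).
\end{aligned}
\end{equation}

We first bound the growth of a support curve over a short range.

\begin{lemma}\label{lem:short}
If $0<r<L$, then $H(6r/5)\le 2H(r)+\eps$.
\end{lemma}

\begin{proof}
Take $r=1$ and $J=(1,6/5)$, and suppose that $M=\mu(J)$ exceeds $H(1)+\eps$. Since $L>1$, all candidates in $(0,2]$ are eliminated before the given round. Call a round \emph{early} if one of them is still present. In an early round the tally of $0$ is at most $H(1)$. Each candidate in $(0,2]$ is eliminated in such a round, so its tally never exceeds $H(1)$ either. Thus in an early round every survivor in $[0,2]$ has tally less than $M$, and in particular does not hold all of $J$.

Since $M>\eps$, the interval $J$ contains candidates. Let $u$ be the last of them to be eliminated. In each later round, let $p\le 1$ and $q\ge6/5$ be the survivors adjacent to $J$, allowing $q=\infty$. If the round is early, then $p\ge0$ and
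\begin{equation}\label{eq:mid}
2<p+q<12/5.
\end{equation}
Indeed, if $p+q\ge12/5$ then $p$ holds all of $J$, and if $p+q\le 2$ then $q\le2$ and $q$ holds all of $J$.

Let $p_0,q_0$ be the neighbors of $u$ at its elimination. As $u$ does not hold all of $J$, either $p_0>4/5$ or $q_0<7/5$. The next round is therefore early, and \eqref{eq:mid} gives $p_0>3/5$ and $q_0<8/5$. So both are eventually eliminated. Consider the round just after the second of them is eliminated. If that one is $p_0$, then $q$ is unchanged and $q<9/5$ by \eqref{eq:mid}. If it is $q_0$, then $p$ is unchanged and $p>2/5$, so the round is early and $q<2$ by \eqref{eq:mid}. In both cases the round is early and $p,q\in[0,2]$. The sum of their tallies is therefore less than $2M$.

On the other hand, this sum is at least $M$ just after $u$ is eliminated. Whenever $p$ or $q$ is eliminated, it is replaced by a candidate whose tally was at least as large, and its territory is divided between the new pair. The sum thus increases by at least the mass of that territory. The territories of $p_0$ and $q_0$ together have mass at least $M$, so the sum reaches $2M$, a contradiction.
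\end{proof}

\subsection{The support inequality}

A survivor may absorb many neighbors over a short distance, so \eqref{eq:double} alone does not show that support grows at most linearly with distance. To prove this we also use the fact that the neighbors had to build up their own support.

\begin{theorem}\label{thm:support}
In an election on the line with mesh $\eps$, every support curve $H$ with reach $L$ satisfies
\begin{equation}\label{eq:support}
\frac{H(R)+\eps}{R}\le 2\,\frac{H(r)+\eps}{r}
\end{equation}
for all real $r,R$ with $0<r\le R\le L$. In particular, the IRV winner $w$ satisfies
\begin{equation}\label{eq:winner}
\frac{F(w+R)+\beta_w+\eps}{R}\le 2\,\frac{F(w+r)+\beta_w+\eps}{r}\qquad(0<r\le R<\infty).
\end{equation}
\end{theorem}

\begin{proof}
In the final round, $\beta_w+F(w+x)$ is a support curve with infinite reach, so it suffices to prove \eqref{eq:support}. We use induction on the round, and may thus assume \eqref{eq:support} for the curves in \eqref{eq:sub}.

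Put $G=H+\eps$, and rescale distances and masses so that $r=1$ and $G(1)=1$. Then $\eps\le1$, and \eqref{eq:double} becomes
\begin{equation}\label{eq:G}
G(z_j)+\beta_j+\eps\le 2G(y_j/2).
\end{equation}
We show that $G(x)\le2x$ for $1/2\le x\le L$. This is clear for $x\le1$. It also holds for $1\le x\le y_1$, where $G(x)\le1+\eps$. This settles the case $n=0$. Otherwise $L\le z_n$, and we prove the bound on $[1/2,z_j]$ by a second induction, on $j$.

If $y_j\le2$, then $G(z_j)\le2$ by \eqref{eq:G} and there is nothing more to prove. So let $y=y_j>2$. We already know that $G(y/2)\le y$, so \eqref{eq:G} gives $G(x)\le2y\le2x$ for $y\le x\le z_j$. This settles $j=1$. For $j\ge2$ write $s=y_{j-1}$ and $z=z_{j-1}$. It remains to treat $\max(1,z)<x<y$. Write
\[
x=(1-\theta)y+\theta s,\qquad 0<\theta<1/2.
\]
Applying \eqref{eq:support} to $H^-$ at the distances $y-x$ and $y-z$ gives
\[
\beta_j+G(z_j)-G(x)+\eps\ge\theta\bigl(\beta_j+G(z_j)-G(z)+\eps\bigr).
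\]
Together with \eqref{eq:G}, this yields
\begin{equation}\label{eq:interp}
G(x)\le2(1-\theta)\,G(y/2)+\theta\, G(z).
\end{equation}

\smallskip
\noindent\textbf{Case 1: $s\ge1$.} Here $G(z)\le2G(s/2)\le2s$, so \eqref{eq:interp} gives $G(x)\le2x$.

\smallskip
\noindent\textbf{Case 2: $s<1$.} If $x\le6/5$, then $G(x)\le2$ by Lemma \ref{lem:short}, which applies because $L>y/2>1$. Suppose that $x>6/5$, and put
\[
\lambda=\frac{1-s}{y-2s}\in(0,1/2),\qquad E=H^+(1-s)+\eps=1+\beta_{j-1}-H(s/2).
\]
Apply \eqref{eq:support} to $H^+$ at the distances $1-s$ and $y/2-s$, and apply \eqref{eq:double} with index $j-1$. These give, respectively,
\[
G(y/2)\le1+(1/\lambda-1)E,\qquad G(z)\le G(s/2)+1-E\le2-E.
\]
If $E\ge\lambda$, then $G(y/2)\le G(z)\le2-\lambda$. If $E=\lambda-\Delta$ with $\Delta>0$, then $G(y/2)\le2-\lambda-\Delta$ and $G(z)\le2-\lambda+\Delta$. Since $2(1-\theta)\ge\theta$, in both cases \eqref{eq:interp} gives
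\[
G(x)\le(2-\theta)(2-\lambda).
\]
Now $x=s(2-\theta)+(1-s)(1-\theta)/\lambda$, so either $2-\theta\le x$ or $1-\theta\le\lambda x$. In the second case $G(x)\le(1+\lambda x)(2-\lambda)$, which increases with $\lambda$ on $[0,1/2]$ because $x>1$. Therefore
\begin{equation}\label{eq:case2}
G(x)\le\max\Bigl\{(2-\lambda)x,\ \frac32+\frac34x\Bigr\}<2x.
\end{equation}
This completes both inductions.
\end{proof}

We will see in Section \ref{sec:ladder} that the constant $2$ is best possible.

\subsection{Bounded densities}

Inequality \eqref{eq:winner} keeps the winner of a crowded election away from an endpoint at which the density tends to zero. To handle all bounded densities, we study when it is nearly an equality.

Fix $B>0$. A $B$-Lipschitz function $H$ on $[0,2L]$, where $0<L<\infty$, is a \emph{limit curve of length $L$} if it is the uniform limit there of support curves $H_k$ with reach at least $L$, taken from elections whose meshes $\eps_k$ and largest bullet counts tend to $0$. The measure may vary with $k$. A limit curve satisfies \eqref{eq:support} with $\eps=0$, and restricts to a limit curve of any smaller length. Multiplying all distances and masses by $t$ shows that $tH(x/t)$ is a limit curve of length $tL$.

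\begin{lemma}\label{lem:limit}
Let $H$ be a limit curve of length $L$, and let $0<x\le L$ satisfy $H(x)>2H(0)$. There are numbers $M$ and $0\le s\le y$, with $z=(s+y)/2\le x$, such that:
\begin{enumerate}[(a)]
\item $H(x)\le M\le2H(y/2)$ and $H(z)\le2H(s/2)$;
\item $H(z)-H(s/2)\le M-H(z)$;
\item if $s<y$, then $H^-(t)=M-H(y-t)$ is a limit curve of length $(y-s)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $H_k$. If $n=0$ or $x\le z_1$, then $H_k(x)\le2H_k(0)+2\eps_k$, by \eqref{eq:double} and the definition of the mesh. So for large $k$ there is $j\ge2$ with $z_{j-1}<x\le z_j$, and in particular $y_j<2x$. Pass to a subsequence along which $y_{j-1}\to s$, $y_j\to y$ and $H_k(z_j)\to M$. Then (a) follows from \eqref{eq:double}, and (b) holds because $y_{j-1}$ is eliminated while $y_j$ is present. For (c), use \eqref{eq:sub} after rescaling the $k$th election by the factor $(y-s)/(y_j-y_{j-1})$, which tends to $1$.
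\end{proof}

\begin{lemma}\label{lem:strict}
If $H$ is a limit curve of length $L$, $0<r\le R\le L$, and $H(R)>0$, then $H(R)/R<2H(r)/r$.
\end{lemma}

\begin{proof}
Suppose that equality holds. Rescale distances and masses so that $r=H(r)=1$; the resulting change in $B$ does not matter here. Let $x$ be the least point of $[1,R]$ with $H(x)=2x$. Then $x>1$, and $H(t)<2t$ for $1/2<t<x$, with weak inequality at the two ends.

Apply Lemma \ref{lem:limit} at $x$. By (a), $H(y/2)\ge x>1$. Hence $1<y/2\le x$ and $x\le H(y/2)\le y$. We cannot have $y=x$, because $H(x/2)<x$. So $z\le x<y$, and $x=(1-\theta)y+\theta s$ with $0<\theta\le1/2$.

If $s\ge1$, then $y/2<x$, and the limit of \eqref{eq:interp} gives
\[
H(x)\le2(1-\theta)H(y/2)+2\theta H(s/2)<2x.
\]
If $s<1$, then for large $k$ in the subsequence, Case 2 of the preceding theorem applies to $(H_k+\eps_k)/(H_k(1)+\eps_k)$. In the limit, $H(x)\le2$ if $x\le6/5$, and otherwise $H(x)$ obeys \eqref{eq:case2} with $\lambda=(1-s)/(y-2s)>0$. In every case $H(x)<2x$, a contradiction.
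\end{proof}

The next lemma says that with a bounded density, a candidate who starts with no support cannot gain any. In the proof, a curve of maximal slope forces a neighbor to have twice that slope.

\begin{lemma}\label{lem:zero}
If $H$ is a limit curve of length $L$ and $H(0)=0$, then $H(L)=0$.
\end{lemma}

\begin{proof}
Let $\delta\le B$ be the supremum of $H(L)/L$ over all such curves, and suppose that $\delta>0$. By rescaling we may restrict to length $1$. The limit curves of length $1$ with $H(0)=0$ form a compact set, by the Arzel\`a--Ascoli theorem and a diagonal argument. So one of them has $H(1)=\delta$. It also satisfies $H(t)\le\delta t$ on $[0,1]$. Lemma \ref{lem:limit} at $x=1$ gives
\[
\delta\le M\le\delta y,\qquad H(z)\le\delta s,\qquad z\le1\le y.
\]

If $s=y$, then $s=y=z=1$ and $M=\delta$. Now (b) gives $\delta/2\le H(1)-H(1/2)\le0$, which is impossible. So $s<z\le1$, and the limit curve $H^-$ in (c) satisfies
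\[
H^-\bigl((y-s)/2\bigr)=M-H(z)\ge\delta(1-s)>0.
\]

If $y=1$, then $M=\delta$ and $H^-(0)=0$. The value of $H^-$ at $(1-s)/2$ is at least $2\delta\cdot(1-s)/2$, contrary to the definition of $\delta$.

If $y>1$, write $1=(1-\theta)y+\theta s$. Lemma \ref{lem:strict}, applied to $H^-$ at the distances $y-1$ and $(y-s)/2$, gives $M-\delta>\theta(M-H(z))$. Hence
\[
\delta<(1-\theta)M+\theta H(z)\le\delta\bigl((1-\theta)y+\theta s\bigr)=\delta,
\]
which is again impossible.
\end{proof}

Call an electorate on the line \emph{regular} if it has a bounded density in a neighborhood of the least point of its support and in a neighborhood of the greatest point, whenever these points exist. Every electorate with a bounded density is regular.

\begin{theorem}\label{thm:bounded}
Let $F$ be the distribution function of a regular electorate. There is $\gamma>0$, depending on $F$, with the following properties.
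\begin{enumerate}[(i)]
\item Consider any election on the line in which the distribution function of the complete ballots is uniformly within $\gamma$ of $F$, the mesh is at most $\gamma$, and each candidate has at most $\gamma$ bullet votes. Its IRV winner $w$ satisfies $\gamma\le F(w)\le1-\gamma$.
\item Let the voters have distribution $F$ and cast complete ballots, draw $m$ candidates from $F$, and put $K=\lceil2/\gamma\rceil$. With probability at least $1-Ke^{-m/K}$, the IRV winner satisfies $\gamma\le F(w)\le1-\gamma$ and is not a Borda loser, a candidate of minimal social utility, or a candidate with the most last-place votes.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) fails for every $\gamma$, then by symmetry we may assume that there are elections with distribution functions $F_k\to F$ uniformly, with meshes and bullet counts tending to $0$, and with winners $w_k$ such that $F(w_k)\to0$. Along a subsequence, $w_k$ tends either to $-\infty$ or to a real number $w$.

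In the first case, apply \eqref{eq:winner} with $r=|w_k|/2$ and $R=2|w_k|$. This gives $F(|w_k|)\le8F(w_k/2)+o(1)$, that is, $1\le0$ in the limit.

In the second case $F(w)=0$. The limit of \eqref{eq:winner}, with $R$ large, shows that $F(w+r)>0$ for every $r>0$. So $w$ is the least point of the support. By regularity, $x\mapsto F(w+x)$ is a limit curve of some small length $L$, for a suitable $B$. It vanishes at $0$ but not at $L$, contradicting Lemma \ref{lem:zero}.

For (ii), divide the line into $K$ intervals of equal mass. With probability at least $1-Ke^{-m/K}$ each contains a candidate. The mesh is then at most $\gamma$, and at both extreme candidates $F$ lies outside $[\gamma,1-\gamma]$. Now apply (i) and Proposition \ref{prop:extreme}, whose hypothesis holds almost surely.
\end{proof}

\section{Electorates in Which the Weakest Candidate Wins}\label{sec:ladder}

We now extend Example \ref{ex:ladder} to a ladder of infinitely many factions, so that however large $m$ is, the leftmost candidate begins near the bottom of the occupied part. The analysis uses the well-known behavior of IRV on groups of similar candidates \cite{T}, in the following form.

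\begin{lemma}\label{lem:ladder}
Suppose that the voters and the candidates are divided into blocs $K_0,\dots,K_n$, with voter masses $b_0,\dots,b_n$, and that each bloc contains a candidate. Assume that:
\begin{enumerate}[(a)]
\item every voter prefers the candidates of her own bloc to all others;
\item for $j>i$, voters in $K_i$ prefer the candidates of $K_0$ to those of $K_j$;
\item $b_0/2<b_1<\dots<b_n$, and $b_i<b_0+\dots+b_{i-1}$ for $i\ge1$.
\end{enumerate}
Then the IRV winner is an IRV winner of the election restricted to the voters and candidates of $K_0$.
\end{lemma}

\begin{proof}
Until some bloc loses all its candidates, everyone votes within her own bloc. Eliminations in $K_0$ therefore follow the restricted election. The last candidate of a bloc holds that whole bloc, so the lightest bloc, $K_1$, is the first to be emptied. At that moment all tallies are at least $b_1>b_0/2$, so $K_0$ has a single survivor $w$. Once $K_1,\dots,K_{i-1}$ are empty, $w$ holds $b_0+\dots+b_{i-1}>b_i$, and the next bloc to be emptied is $K_i$. Hence $w$ wins.
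\end{proof}

Let $\eta=1/1000$ and $\tau_k=1/(4k^2)$. Our electorate has three camps.

\begin{itemize}
\item \textbf{Left}, of mass $0.27$. Put $x_1=\eta/2$ and $x_k=x_{k-1}/(2+4\tau_k)$ for $k\ge2$. Put $S_0=0.27$ and $S_k=S_{k-1}/(2-\tau_k)$ for $k\ge1$. The $k$th faction is uniform on $I_k=[x_k,(1+\tau_k)x_k]$ and has mass $a_k=S_{k-1}-S_k=(1-\tau_k)S_k$.
\item \textbf{Center}, of mass $0.25$, uniform on $[0.4,0.4+\eta]$.
\item \textbf{Right}, of mass $0.48$. It has twenty factions of mass $0.024$. The $i$th is uniform on $\{1-4^{i-21}\eta t:1\le t\le3/2\}$.
\end{itemize}

Thus $S_k$ is the mass to the left of $I_k$, and
\begin{equation}\label{eq:ladder}
\min I_{k}>2\max I_{k+1},\qquad a_{k+1}<\tfrac12S_k<\tfrac34S_k\le a_k<S_k.
\end{equation}
Since $\sum\tau_k<\infty$, both $2^kx_k$ and $2^kS_k$ have positive finite limits. The density on $I_k$ is therefore of order $k^2$.

\begin{theorem}\label{thm:line}
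This electorate has a density on $[0,1]$ that is bounded outside every neighborhood of $0$ and is $O(\log^2(1/x))$ as $x\to0$. For all sufficiently large $m$, with probability greater than $0.72$, IRV elects the leftmost candidate and this candidate is both the unique Borda loser and the unique candidate of minimal social utility.
\end{theorem}

\begin{proof}
The statement about the density was checked above. Let $w$ be the leftmost candidate.

\smallskip
\noindent\textbf{Step 1: When $w$ wins.} With high probability each camp contains at least two candidates. Suppose also that no faction $I_k$ without a candidate has two or more candidates to its left. If the second candidate from the left lies in $I_k$, then $I_1,\dots,I_k$ all contain candidates.

If $w\notin I_k$, let $K_0=\bigcup_{i>k}I_i$, whose only candidate is $w$. If $w\in I_k$, let $K_0=\bigcup_{i\ge k}I_i$, in which $w$ has an immediate majority because $S_k>a_k$. The other blocs are the remaining factions of Left in increasing order, then Center, then Right. The hypotheses of Lemma \ref{lem:ladder} follow from \eqref{eq:ladder}, from $\tau_k\le1/4$, and from the positions and masses of the camps. So $w$ wins.

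\smallskip
\noindent\textbf{Step 2: The probability of this event.} The probability that $I_k$ contains no candidate and has at least two to its left is
\[
\pi_k=(1-a_k)^m-(1-S_{k-1})^m-mS_k(1-S_{k-1})^{m-1}.
\]
We have $\pi_k\le\min\{(mS_k)^2,e^{-3mS_k/4}\}$. So the terms with $mS_k\notin[1/T,T]$ have a sum that tends to $0$ as $T\to\infty$, uniformly in $m$. Let $\alpha=\lim2^kS_k$ and $t_k=\alpha m2^{-k}$. Taking limits in the remaining terms gives
\[
\sum_{k\ge1}\pi_k=\sum_{k\in\mathbb Z}\bigl(e^{-t_k}-e^{-2t_k}-t_ke^{-2t_k}\bigr)+o(1)=1-\frac12\sum_{k\in\mathbb Z}t_ke^{-t_k}+o(1).
\]
By Poisson summation, with $\omega=2\pi/\ln2$,
\[
\frac12\sum_{k\in\mathbb Z}t_ke^{-t_k}=\frac1{2\ln2}\sum_{l\in\mathbb Z}\Gamma(1+il\omega)\,(\alpha m)^{-il\omega}.
\]
Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, the terms with $l\ne0$ contribute less than $10^{-4}$ in absolute value. As $1/(2\ln2)=0.7213\ldots$, candidate $w$ wins with probability at least $0.721-o(1)$. (The same sum occurs in the study of ties for the maximum of geometric random variables \cite{ESS}.)

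\smallskip
\noindent\textbf{Step 3: $w$ is weakest.} By Proposition \ref{prop:extreme} it suffices to compare $w$ with the rightmost candidate $w'$. The following estimates hold with high probability, by the law of large numbers. The mean distances from the voters to $w$ and $w'$ are within $0.01$ of $0.58$ and $0.42$, respectively. So $w$ has the smaller utility.

Candidate $w$ receives $0.52$ against a Right candidate, $0.27$ against a Center candidate, and at most $F(z)$ against a Left candidate $z$. Its Borda score divided by $m$ is thus at most
\begin{equation}\label{eq:borda}
0.48\cdot0.52+0.25\cdot0.27+\tfrac12(0.27)^2+o(1)=0.35355+o(1).
\end{equation}
Candidate $w'$ receives $0.48$ against every candidate outside Right. Against a candidate in the $j$th faction of Right, it receives at least the first $j-1$ factions. Its score divided by $m$ is thus at least
\[
0.52\cdot0.48+(0.024)^2(1+2+\dots+19)-o(1)=0.35904-o(1).\qedhere
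\]
\end{proof}

This example also shows that Theorem \ref{thm:support} is sharp. As $m\to\infty$, both $w$ and $\eps$ tend to $0$ in probability. For $r=x_k$ and $R=(1+\tau_k)x_k$, the ratio of $F(R)/R$ to $F(r)/r$ is $(2-\tau_k)/(1+\tau_k)$, which tends to $2$.

In higher dimensions one candidate can collect transfers from several ladders. This gives two stronger examples, whose proofs are in the Appendix.

\begin{theorem}\label{thm:high}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\delta\in(0,1/2)$ there is a compactly supported electorate in dimension $O(\log(1/\delta))$ with the following property. For all sufficiently large $m$, with probability at least $1-\delta$, the IRV winner is the unique weakest candidate in each of the four senses of Section \ref{sec:prelim}.
\item There are a compactly supported electorate with a continuous density on $\R^2$ and a constant $p>0$ such that, for all sufficiently large $m$, IRV elects the unique candidate of minimal social utility with probability at least $p$.
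\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{What kind of polarization matters?}

With three candidates, McCune and Wilson trace most of their weak winners to the elimination of a central candidate squeezed between two camps. Theorem \ref{thm:bounded} shows that on the line, no fixed collection of camps with bounded densities can make an extreme candidate a likely winner of a large field. Such a candidate starts with a share of order $1/m$ and must win a contest at every scale from there up to a majority. The electorate of Theorem \ref{thm:line} supplies a favorable split at each of these scales.

\subsection{Sampled voters and bullet votes}

The simulations in \cite{MW} use $V$ sampled voters, each of whom may cast a bullet vote with a fixed probability less than one. Theorem \ref{thm:bounded}(i) covers this setting for every regular electorate, including all of their one-dimensional models. Normalize the complete ballots to have mass one, and spread each over an interval so short that no ranking changes. Hoeffding's inequality at finitely many quantiles shows that the hypotheses hold except with probability exponentially small in $\min(m,V)$. The probability that IRV elects an extreme candidate is therefore exponentially small in $\min(m,V)$ as well.

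\subsection{Plurality and minimax}

Neither plurality nor the Condorcet method minimax can behave as in Theorem \ref{thm:line}. Let $c_1<c_2$ be the two leftmost candidates. The first-place share of $c_1$ is at most $F(c_2)$, which is of order $1/m$. Some candidate receives at least half of the largest spacing between the quantiles of consecutive candidates, which is of order $(\log m)/m$. These quantiles are independent and uniform before ordering. Hence plurality elects an extreme candidate with probability tending to zero, uniformly over all electorates on the line.

On the line, minimax elects a candidate who loses no pairwise contest. For $c_1$ to be such a candidate we need $F(c_2)\ge1/2$. So minimax elects an extreme candidate with probability at most $2(m+1)2^{-m}$.

\section{Conclusion}\label{sec:conclusion}

In every regular electorate on the line, a large field makes IRV exponentially unlikely to elect the Borda loser or the candidate of minimal social utility. A mild singularity at one endpoint can make this outcome more likely than not, for all large $m$. Our counterexamples are mathematical constructions, and we do not suggest that they describe real electorates.

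Several questions remain open. The constant $\gamma$ in Theorem \ref{thm:bounded} comes from a compactness argument, and explicit bounds would be useful. That theorem does not cover the Bucklin loser, who need not be extreme. Nor does it cover Beta electorates with a parameter below one, whose densities are unbounded but have no separated factions. Finally, Theorem \ref{thm:high}(ii) raises the question of which conditions on a planar electorate could replace regularity.

\section*{Appendix: Proof of Theorem \ref{thm:high}}

\subsection*{Proof of (i)}
Fix $N\ge3$ and work in $\R^{N+1}$, with standard basis $e_1,\dots,e_{N+1}$. Put $u=(e_1+\dots+e_N)/\sqrt N$ and $e=e_{N+1}$.

\smallskip
\noindent\textbf{Step 1: The electorate.} Copy the electorate of Section \ref{sec:ladder} onto the line $\R u$, and make three changes.

First, translate Center by $e/10$. Replace Right by the uniform measure of mass $0.48$ on the circle of radius $\eta$ about $u$ in the plane spanned by $u$ and $e$.

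Second, move mass $0.001$ from $I_2$ and spread it uniformly on $D=\frac12I_1$. This will break a tie for the Bucklin loser.

Third, choose $k_0$ with $\sigma=S_{k_0}<1/(100\sqrt N)$, and then a sufficiently small $\rho>0$. Replace the factions $I_k$ with $k>k_0$ by a \emph{core} of the same mass $\sigma$, which we count as part of Left. Put $T_j=3^{-j}\sigma/N$. For $1\le i\le N$ and $j\ge1$, the core has a faction at \emph{level} $j$ of \emph{ray} $i$. It has mass $2T_j$ and is uniform on
\[
\{\rho\,10^{-(jN+i)}\,t\,e_i:1\le t\le1.1\}.
\]
We say that factions nearer the origin are \emph{deeper}. On each ray, the mass deeper than level $j$ is $T_j$. Let $w$ be the candidate of least norm. With high probability it lies in the core.

\smallskip
\noindent\textbf{Step 2: Preferences.} A voter in the core ranks the core candidates above all others. Among them she ranks first her own faction, then the deeper factions on her own ray by decreasing norm, and then the rest by increasing norm. She ranks the other Left candidates by increasing norm.

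For a voter $v$ outside the core and $i\le N$, we have
\[
|v-te_i|^2=|v|^2-2t\langle v,u\rangle/\sqrt N+t^2.
\]
This does not depend on $i$. For $0\le t\le\rho$, the distance decreases in $t$ at rate at least $1/(2\sqrt N)$. Her preferences over the Left candidates, ordered by norm, are therefore single-peaked. If she is outside Left, she ranks them by decreasing norm.

These descriptions give the following property of all voters and all Left candidates $c,z$:
\begin{equation}\label{eq:P}
\text{if $|w|<|c|<|z|$, then a voter who prefers $z$ to $c$ also prefers $z$ to $w$.}
\end{equation}
For a voter outside the core this is single-peakedness. A core voter can prefer $z$ to $c$ only if $z$ lies on her ray, in her faction or a deeper one. The conclusion is then immediate unless $w$ is in the faction of $z$. In that case so is $c$, and all four points are collinear.

\smallskip
\noindent\textbf{Step 3: The IRV winner.} Use as blocs the core, the remaining factions of Left with $D$ joined to $I_2$, Center, and Right. With high probability all contain candidates. The hypotheses of Lemma \ref{lem:ladder} hold, except that voters in $D$ may transfer to $I_1$ when their bloc is emptied. Since $a_1+0.001<S_1-0.001$, its proof is unaffected. It thus suffices to study the election inside the core.

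Choose $j$ with $1\le mT_j<3$. Call a ray \emph{good} if its levels $1,\dots,j$ all contain candidates and its deeper levels contain none. Suppose that at least three rays are good and that the level of $w$ exceeds $j$. We claim that $w$ wins.

While $w$ survives, each voter supports a candidate on her own ray, in her own faction or a deeper one, if there is such a candidate. Otherwise she supports $w$. On a good ray the factions are emptied from the deepest outward. Indeed, as long as this order has been respected, each candidate on the ray holds at most its own faction, the last candidate of a faction holds all of it, and deeper factions are lighter.

Let $l$ be the deepest level that is still occupied on some good ray. Then $w$ holds at least $3T_l$, while a candidate at that level of that ray holds at most $2T_l$. So $w$ survives until the good rays are empty. From then on $w$ holds at least $3\sigma/N$ and every other candidate holds at most $\sigma/N$. This proves the claim.

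By the Poisson approximation, the rays are asymptotically independent, and each is good with probability at least
\[
\exp(-3)\Bigl(1-\sum_{h\ge0}\exp(-2\cdot3^h)\Bigr)-o(1)>\frac1{25}.
\]
The probability that no candidate lies deeper than level $j$ is at most $\exp(-N)$. Hence $w$ loses with probability at most
\[
\exp(-N)+P\bigl(\mathrm{Bin}(N,1/25)\le2\bigr)+o(1).
\]
For a suitable $N=O(\log(1/\delta))$ and large $m$, this is less than $\delta/2$. It remains to show that with high probability $w$ is weakest in each sense.

\smallskip
\noindent\textbf{Step 4: Social utility.} The mean distance from the voters exceeds $0.57$ for Left candidates and is below $0.43$ for the others. Compared with $w$, a Left candidate $c$ outside the core is at least $0.9|c|$ closer to every voter outside Left, and at most $1.1|c|$ farther from any voter. So it has greater utility.

For another core candidate $c$, put $\Delta=|c|-|w|$. The spacing of the factions gives $|c-w|\le2\Delta$. By Step 2, the utility of $c$ exceeds that of $w$ by at least $(1-\sigma)\Delta/(2\sqrt N)-2\sigma\Delta>0$.

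\smallskip
\noindent\textbf{Step 5: Borda scores.} The bound \eqref{eq:borda} holds for $w$ after adding $\sigma^2$ to account for opponents in the core. So the score of $w$ is below $0.354m$. A Center candidate has score at least $(0.27\cdot0.73+0.48\cdot0.52-o(1))m$. Any two Right candidates divide the circle equally, so each has score at least $(0.52\cdot0.48+0.48\cdot0.24-o(1))m$. Both bounds exceed $0.36m$.

Now let $c\ne w$ be a Left candidate. Against any candidate outside Left, $c$ and $w$ receive the same votes. Against a Left candidate of larger norm, $c$ does at least as well as $w$, by \eqref{eq:P}. Against each candidate of smaller norm $c$ receives at least $0.73$, whereas $w$ receives at most $0.27$ against any Left candidate. So $c$ has the larger score.

\smallskip
\noindent\textbf{Step 6: Last-place votes.} Every Right voter ranks $w$ last, so $w$ has $0.48$ last-place votes. The other voters rank a Right candidate last. The point of the circle farthest from the Left voters is at positive distance from the points farthest from the Center voters. So with high probability no other candidate has more than $0.27$ last-place votes.

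\smallskip
\noindent\textbf{Step 7: Bucklin scores.} Number the Left candidates $1,2,\dots$ by increasing norm. Let $n$ be the number of candidates in Left and Center together, and put $r=\lceil(n+1)/2\rceil=(0.26+o(1))m$. Candidates $r$, $r+1$ and $r+2$ then converge in probability to an interior point of $I_1$. The top $r$ choices of a Left or Right voter lie in her own camp. A Center voter ranks the Center candidates first and puts Left candidate $i$ in position $n+1-i$.

Every Left and Center voter has candidate $r$ among her top $r$, so there is a majority in round $r$. A majority in an earlier round would need Center voters, and so would belong to a Left candidate $i\ge r$. No voter in $I_2$ or deeper ranks such a candidate above position $r$, so it would have less than $0.37$. The count therefore ends in round $r$.

In this round $w$ scores at most $S_1<0.16$. The Center candidates and the Left candidates $i>r$ score at least $0.25$, from Center voters. The Right candidates are asymptotically equidistributed on the circle, so each scores $0.26+o(1)$.

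Finally, let $2\le i\le r$. By Step 2, a voter who has $w$ among her top $r$ has top set $\{1,\dots,r\}$, so candidate $i$ scores at least as much as $w$. The point of the line $\R u$ that is equidistant from $w$ and candidate $r+1$ lies in the interior of $D$. The voters just beyond it have top set $\{2,\dots,r+1\}$. They have positive mass, so the inequality is strict. \qed

\subsection*{Proof of (ii)}
Place the electorate of Section \ref{sec:ladder} on the horizontal axis. Choose $k_0$ with $\sigma=S_{k_0}<0.01$, and remove the factions $I_k$ with $k>k_0$. Convolve what remains with a continuous probability density supported in the disc of radius $\rho$ about the origin. Here $\rho$ is so small that the strict comparisons between the remaining blocs are preserved.

Add a core of mass $\sigma$ as follows. Let $u_1,u_2,\dots$ cycle through the unit vectors at angles $-80^\circ$, $0^\circ$ and $80^\circ$. For a small constant $\kappa>0$, let $D_k$ be the disc with center $\rho(1.3)^{-k}u_k$ and radius $\kappa\rho(1.3)^{-k}$. Give it mass $0.9\,\sigma(1.9)^{-k}$, using a rescaled copy of one continuous density that vanishes on the boundary. The heights of these densities are proportional to $(1.69/1.9)^k$ and tend to zero. So the whole density is continuous.

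For small $\kappa$, a voter in $D_k$ is closer to every point of $D_k$ than to any other disc. Moreover,
\begin{equation}\label{eq:plane}
|v-c|\ge|v|+\kappa|c|\qquad(v\in D_k,\ c\in D_l,\ l<k).
\end{equation}
For discs in the same direction this follows from $(1.3)^3>2$. For discs in different directions it follows from $2\cos80^\circ<1$.

Choose $j$ with $10\le m\sigma(1.9)^{-j}<19$, and let $J$ be a large constant. Consider the event that $D_1,\dots,D_j$ all contain candidates, that the rest of the core contains exactly one candidate $w$, and that $w$ lies in a disc of index greater than $j+J$. By the Poisson approximation, its probability is bounded below as $m\to\infty$. With high probability all blocs outside the core also contain candidates. We choose $J$ so that, on this event, $|w|<\kappa|c|/100$ for every other candidate $c$.

By \eqref{eq:plane}, Lemma \ref{lem:ladder} applies with $K_0=\bigcup_{k>j}D_k$, followed by $D_j,\dots,D_1$, then $I_{k_0},\dots,I_1$, Center and Right. So $w$ wins.

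Candidates outside the core have greater utility than $w$, as in Step 4 above. Let $c\ne w$ be a core candidate. Since $\cos80^\circ>1/10$, every voter $v$ outside the core satisfies $|v-c|\le|v|-|c|/10$ when $\rho$ and $\kappa$ are small. The utility of $c$ therefore exceeds that of $w$ by at least $(1-\sigma)|c|/10-\sigma|c|-|w|>0$. \qed

\end{document}
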